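# Complete Concept-based Explanations Name or Mediate Every Unit of a Generic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept-based explanation is *complete* when it reproduces a model's outputs on the data. We ask what this observational property says about the computation inside the model. We study feedforward networks of arbitrary architecture whose units have generic analytic nonlinearities, and explanations in which each concept makes its own contribution. Every complete explanation obeys a dichotomy. Each unit is either *named*, so that its input is locally a function of a single concept, or *mediated*, so that the explanation remains exact under interventions on it. No interventional data are used, and the contributions may be arbitrary analytic functions chosen after seeing the model. For linearly wired networks, we deduce an exact formula for the smallest number of concepts in a complete explanation and a necessary and sufficient condition for concept identifiability. The same principle identifies the hidden nodes of generic Kolmogorov–Arnold networks of every depth, against rivals of every size. Completeness of insertion attributions suffices for the dichotomy, whereas completeness of occlusion and gradient-times-input does not.

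## 1 Introduction

Concept-based explainable AI (C-XAI) describes a prediction through a small number of properties of the input. A standard requirement is *completeness*: the concepts should account for the model's outputs (Yeh et al., 2020). Kůr et al. (2026) study this requirement for a model $f=g\circ h$ and a concept autoencoder $(E,D)$ on its latent space. They bound model completeness error by reconstruction error, and attribution error by fidelity and additivity errors. As they point out, these bounds concern outputs and leave the meaning of the concepts open.

The reason to want completeness, however, is the hope that a complete explanation describes how the model works. This hope faces an obstacle. The data produce only a thin subset of the network's possible internal states, and a flexible explanation might match the outputs there through an unrelated computation. Claims about mechanisms are therefore usually tested by intervention (Geiger et al., 2021).

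We show that for generic networks, exact agreement on the data already implies agreement under intervention. We describe a network through *units*. Unit $i$ reads a quantity $t_i$ and outputs $y_i=u_i(t_i)$. Write $f(x,\delta)$ and $h(x,\delta)$ for the prediction and the latent representation after $\delta_i$ is added to the output of each unit $i$. Suppose that the concepts $C_j=E_j\circ h$, computed by a parametric encoder, explain the model on the data:

$$f(x)=b+\sum_{j=1}^k\psi_j\bigl(E_j(h(x))\bigr).\tag{1}$$

This identity holds whenever insertion attributions are complete, whatever the decoder. Call a unit *named* if $t_i$ is locally a function of one concept. We prove that (1) forces

$$f(x,\delta)=b+\sum_{j=1}^k\psi_j\bigl(E_j(h(x,\delta))\bigr)\tag{2}$$

for simultaneous interventions $\delta$ on all units that are not named. Thus a complete explanation can omit a unit only if its concepts carry that unit's entire effect on the output.

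If the encoder is an arbitrary analytic function, its values away from the data are unconstrained. We then show that it has a local extension satisfying (2), with the same contributions $\psi_j$ and the same meanings of the named concepts. Counting the dimensions needed by this extension determines how short a complete explanation can be.

**Contributions.** Our results concern exact completeness and generic analytic units, with a stability bound for approximate completeness. There are three main contributions.

1. **Observational completeness implies interventional completeness.** We prove a transfer principle for identities that involve unknown functions of unknown concepts (Theorem 1). It gives the dichotomy for every architecture and any number of concepts, even for a single output (Theorem 2).
2. **The exact size of complete explanations.** We bound from below the number of concepts needed to omit any given set of units. For linearly wired networks, this gives a rank formula for the shortest complete explanation and a sharp identifiability criterion (Theorem 3).
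3. **Identifiability at every depth.** Any analytic network that computes the same function as a generic network names each of its effective units. In particular, generic deep Kolmogorov–Arnold networks have identifiable hidden nodes and cannot be represented with fewer (Theorem 4).

## 2 Proposed Framework

All maps are real analytic on open domains. Domains need not be connected, so ReLU and top-$k$ operations are allowed away from their switching sets.

**Network.** The input space $\mathcal X\subseteq\mathbb R^n$ is open, and may be a chart of a data manifold. A *network* with $r$ units computes

$$t_i=\tau_i(x,y_1,\dots,y_{i-1}),\qquad y_i=u_i(t_i),\qquad f(x)=G(x,y)\in\mathbb R^N .$$

Both $t_i$ and $y_i$ may be vectors. The latent representation is $h(x)=H(x,y)$. The fixed maps $\tau_i$, $G$ and $H$ form the *wiring*. They may contain weights, normalization, attention and fixed activation functions.

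**Generic Units.** The units are *generic* if $u_1,\dots,u_r$ are independent random analytic maps, defined everywhere, with the following property. At every point and for every $q$, the Taylor coefficients of $u_i$ of order at most $q$ have a joint Lebesgue density. For any everywhere-defined analytic $u_i^0$ and any $\epsilon>0$, an example is

$$u_i(t)=u_i^0(t)+\epsilon\sum_\alpha \xi_{i,\alpha}\,t^\alpha/\alpha!,$$

where the $\xi_{i,\alpha}$ are independent standard Gaussian vectors. "Almost surely" always refers to the draw of the units.

**Intervention.** An *intervention on* $T\subseteq\{1,\dots,r\}$ replaces $y_i=u_i(t_i)$ by $y_i=u_i(t_i)+\delta_i$ for $i\in T$ and recomputes all later quantities. We denote the results by $t_i(x,\delta)$, $y(x,\delta)$, $h(x,\delta)$ and $f(x,\delta)$. Unit $i$ is *effective* on an open set if $\partial_{\delta_i}f(x,0)$ is not identically zero there. It *belongs to the prediction head* if $h(x,\delta)$ does not depend on $\delta_i$.

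**Additive Explanation.** An *additive explanation* consists of concept representations $C=(C_1,\dots,C_k)$, which are vector-valued functions of $x$, and a head

$$\Gamma(v)=g_0\Bigl(b+\sum_{j=1}^k\psi_j(v_j)\Bigr).$$

The outer map $g_0$ is fixed in advance and is usually the identity. The baseline $b$, the contributions $\psi_j$ and the concepts $C_j$ are arbitrary and may depend on the realized units. The encoder is *parametric* if $C(x)=E(h(x);\theta)$ for an architecture $E$ fixed in advance and any finite-dimensional weight vector $\theta$.

**Naming.** On a connected open set $U$, concept $j$ *names* unit $i$ if the row space of the Jacobian $Dt_i(x)$ lies in that of $DC_j(x)$ for almost every $x\in U$. By the constant rank theorem, this means that near almost every point

$$t_i=\chi_i\circ C_j$$

for an analytic $\chi_i$. For nonconstant scalar $t_i$ and scalar $C_j$, the two are then local reparametrizations of each other. Naming is informative when the concept has dimension less than $n$.

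## 3 Overview of Covered Explanations and Models

### 3.1 Explanations

Following Kůr et al. (2026), let $\gamma=g\circ D$ be the decoded head, let $b=\gamma(0)$, and let $P_j$ set all concept blocks except the $j$-th to zero.

**Example: Insertion.** The insertion attribution $\gamma(P_jC(x))-b$ depends only on $C_j(x)$. Zero insertion attribution error in each output therefore gives (1). The decoder need not be additive, and the autoencoder need not reconstruct the latent representation.

**Example: Additive Decoders.** If $D$ is a sum of functions of single concepts, zero fidelity error gives a complete additive explanation with $g_0=g$. In this case, we count everything inside $g$ as wiring. Zero reconstruction error is the case $g=\mathrm{id}$.

### 3.2 Models

A network is *linearly wired* if

$$t=t^0(x)+Ay,\qquad f=f^0+By,$$

where $f^0$ is constant, $A$ is strictly block lower triangular, and every unit is of one of two kinds. A *source* has a zero block row in $A$ and an arbitrary probe $t_i^0(x)$. An *internal unit* has constant $t_i^0$.

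**Example: Residual Networks.** Suppose that sources initialize a residual stream, later branches read from it and write to it linearly, and the output is affine in the final stream. This network is linearly wired.

**Example: Concepts in Superposition.** With sources only, $f(x)=f^0+\sum_iB_iu_i(t_i(x))$. This is an additive mixture of concept manifolds, as considered by Bhalla et al. (2026). The probes may be nonlinear and may far outnumber the input dimensions.

**Example: Kolmogorov–Arnold Networks.** In a KAN (Liu et al., 2024), each node is a sum of univariate functions of the nodes in the preceding layer. Every input or hidden node defines one unit. Its input is the value of the node, and its outputs are the values on the outgoing edges.

## 4 Interventional Completeness Guarantees

**Common Assumptions and Notation.** The units are generic. The input distribution $p$ has a density, and the model and explanation are defined at $p$-almost every input. An explanation is *complete* if $\operatorname{RMSE}(f,\Gamma\circ C)=0$ under $p$.

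A *region* is a connected component, of positive probability, of the open set where both are defined. By analyticity, a complete explanation satisfies $f=\Gamma\circ C$ throughout each region. On a given region, $S$ denotes the set of named units and $T$ its complement. Concepts that are constant on the region can be absorbed into $b$, so only active concepts need to be counted.

### 4.1 Transfer of Identities

A *template* is a vector-valued analytic map $\Theta(x,y,v,w)$, fixed before the units are drawn. The variables $v$ and $w$ are divided into corresponding blocks $v_j,w_j$, and $w$ has positive dimension. A *solution* on a connected open set $U$ consists of analytic maps $C_j$ and $\psi_j$ such that

$$\Theta\bigl(x,y(x),C(x),\psi(C(x))\bigr)=0\quad\text{on }U,\qquad \psi(v)=(\psi_j(v_j))_j .$$

A block $v_j$ may have dimension zero, in which case $\psi_j$ is a vector of free parameters.

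**Theorem 1 (Identities survive interventions on unnamed units).** *Fix a template. Almost surely, every solution on every connected open set $U$ has the following property. Let $T$ be the set of units named by no $C_j$. For almost every $x_0\in U$, there is an analytic map $\widetilde C(x,\delta)$, defined near $(x_0,0)$ for interventions on $T$, such that $\widetilde C(x,0)=C(x)$ and*

$$\Theta\bigl(x,y(x,\delta),\widetilde C(x,\delta),\psi(\widetilde C(x,\delta))\bigr)=0 .$$

For a proof see Appendices A.1–A.3.

The order of quantifiers is essential. One event of probability one covers all $C$ and $\psi$, although these range over infinite-dimensional spaces and may be tailored to the model.

The proof has three steps. First, Sard's theorem shows that a solution must be able to absorb, to first order, any change in finitely many Taylor coefficients of a unit. Second, a differential operator eliminates every change in the $\psi_j$ while retaining a suitable change in an unnamed unit. Hence the concepts alone must absorb it. Third, we apply this first-order statement to all identities derived from the original one and integrate.

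### 4.2 Interventional Completeness

**Theorem 2 (Every unit is named or mediated).** *Almost surely, the following hold for every complete additive explanation and every region $U$.*

*(a) For $i\in S$, let concept $j(i)$ name unit $i$. For almost every $x_0\in U$, the concepts have an analytic extension $\widetilde C(x,\delta)$ to inputs near $x_0$ and small interventions on $T$, such that*

$$f(x,\delta)=\Gamma\bigl(\widetilde C(x,\delta)\bigr),\qquad t_i(x,\delta)=\chi_i\bigl(\widetilde C_{j(i)}(x,\delta)\bigr)\quad(i\in S).\tag{3}$$

*(b) If the encoder is parametric, it provides the extension itself:*

$$f(x,\delta)=\Gamma\bigl(E(h(x,\delta);\theta)\bigr).\tag{4}$$

*In particular, every effective unit of the prediction head is named. If $\mathcal X$ is connected and all maps are defined everywhere, (4) holds for all $x\in\mathcal X$ and all interventions on $T$, of any size.*

A proof is in Appendix A.4.

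In the global case, $\delta$ can be chosen separately for each input. Equation (4) therefore covers ablation and activation patching of any collection of unnamed units. It requires no bound on the number of concepts and no independence or sparsity assumption.

### 4.3 The Number of Concepts

An unrestricted encoder can use the model's outputs as concepts. It can thus omit units, but must spend concepts on their effects. To measure this cost, define for any set $S$, with complement $T$,

$$\kappa(S)=\dim\bigl\{\partial_\delta f(x,0)\,\dot\delta\;:\;\dot\delta\text{ supported on }T,\ \ \partial_\delta t_i(x,0)\,\dot\delta=0\text{ for all }i\in S\bigr\}.$$

This is the dimension of the output changes that the units in $T$ can cause without changing the input of any unit in $S$. It is a difference of ranks of analytic matrices, so it is constant almost everywhere on a region.

**Theorem 3 (Exact size of complete explanations).** *Almost surely, the following hold on any region where all $t_i$ take values in $\mathbb R^m$ and their Jacobians have, almost everywhere, rank $m$ and pairwise distinct row spaces. Consider explanations with $m$-dimensional concepts and $g_0=\mathrm{id}$.*

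*(a) A complete explanation whose set of named units is $S$ has at least $|S|+\lceil\kappa(S)/m\rceil$ concepts.*

*(b) For a linearly wired network,*

$$\kappa(S)=\operatorname{rank}\begin{pmatrix}A_{S,T}\\ B_T\end{pmatrix}-\operatorname{rank}A_{S,T},$$

*and the smallest number of concepts in a complete explanation is exactly*

$$\min_{S}\ \bigl(|S|+\lceil\kappa(S)/m\rceil\bigr).\tag{5}$$

*(c) For a linearly wired network with $r\ge2$, all complete explanations with at most $r$ concepts name all units if and only if*

$$\kappa(S)>m\,(r-|S|)\qquad\text{for every proper subset }S.\tag{6}$$

*In that case, their concepts are the $t_i$, up to permutation and local reparametrization.*

For a proof see Appendix A.5.

Formula (5) reduces a minimization over all analytic encoders and contributions to ranks of weight matrices. For concepts in superposition, $A=0$, and (6) becomes

$$\dim\sum_{i\in T}\operatorname{range}B_i>m|T|\qquad\text{for every nonempty }T .$$

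For $m=1$, this is the strict form of the condition in Rado's (1942) transversal theorem. If the ranges are $e$-dimensional and in general position, the criterion reads $e\ge m+1$ and $N\ge mr+1$. One output beyond the total concept dimension is thus necessary and sufficient, even if the input dimension is only $m+1$.

### 4.4 Rival Networks

An explanation may also be a whole network. A *rival network* has a wiring fixed in advance up to finitely many real weights, and arbitrary analytic units. We regard the inputs of its units as its concepts.

**Theorem 4 (Generic networks are identifiable at every depth).**

*(a) Fix countably many rival wirings. Almost surely, every rival network that agrees with $f$ on a connected open set names every unit that is effective there.*

*(b) Let $f$ be a fully connected KAN with generic units, whose input and hidden layers have width at least two. Almost surely, every analytic KAN that agrees with $f$ on a connected open set contains each hidden node of $f$, up to local reparametrization. Distinct hidden nodes of $f$ correspond to distinct hidden nodes of the rival.*

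A proof is in Appendix A.6. Part (b) applies already with two inputs and one output, and restricts neither the depth nor the width of the rival.

### 4.5 Approximate Completeness

Assume that $\mathcal X$ is connected, all maps are defined everywhere, and $p$ has compact support in $\mathcal X$. Let the concepts be scalar and the $t_i$ scalar and nonconstant. Measure the failure to name unit $i$ by a weighted mean squared sine:

$$\mu_i=\min_j\frac{\mathbb E_p\|\nabla t_i\wedge\nabla C_j\|^2}{\mathbb E_p\bigl[\|\nabla t_i\|^2\|\nabla C_j\|^2\bigr]},\qquad\text{with }0/0=1 .$$

For a parametric encoder, let $\operatorname{IE}_i$ be the RMSE between the two sides of (4), where $x\sim p$, the shift $\delta_i$ is uniform on the unit cube, and all other shifts are zero.

**Theorem 5 (Completeness error controls naming and mediation).** *Fix a realization of the units for which Theorems 2 and 3 hold. Consider a family of additive explanations that is jointly analytic in its arguments and in a parameter near a compact box. The family may depend on the realization. Write $\varepsilon=\operatorname{RMSE}(f,\Gamma\circ C)$. There are $c,\alpha>0$ such that, throughout the box and for every $i$:*

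*(a) if the encoders are parametric, then $\min\{\mu_i,\operatorname{IE}_i\}\le c\,\varepsilon^\alpha$;*

*(b) if $k\le r$, and the assumptions of Theorem 3 and condition (6) hold with $m=1$, then $\mu_i\le c\,\varepsilon^\alpha$.*

For a proof see Appendix A.7. The constants depend on the model and the family, and we do not estimate them.

### 4.6 Necessity of the Assumptions

Genericity cannot be removed. Take $h=\mathrm{id}$ and $f=x_1^2+x_2^2$, with one squaring unit per coordinate. The concepts $(x_1\pm x_2)/\sqrt2$ give a complete explanation that names neither unit and violates (4).

Regularity cannot be reduced to continuity. On a cube, Kolmogorov's (1957) theorem supplies $2n+1$ fixed continuous concepts that completely explain every continuous model.

The attribution rule also matters. Occlusion assigns concept $j$ the score $\gamma(C)-\gamma(C-P_jC)$, and gradient-times-input assigns it $\langle\nabla\gamma(C),P_jC\rangle$. These scores may depend on all concepts.

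**Proposition 1 (Occlusion and gradient-times-input can always be made complete).** *Let $f=\eta\circ C$ be scalar, with $\eta$ analytic everywhere. After appending one constant concept, there is an analytic decoded head with zero fidelity error and zero attribution error for both occlusion and gradient-times-input.*

A proof is in Appendix A.8. The head has the form $g\circ D$ whenever $g$ is surjective. Apply the proposition with $h=E=\mathrm{id}$ and a prediction head containing an effective unit that reads $x_1+x_2$. Both rules become complete, although no concept names this unit or responds to an intervention on it. Among the three rules studied by Kůr et al. (2026), only insertion therefore yields Theorem 2(b).

## 5 Related Work

**Completeness and Causal Abstraction.** Yeh et al. (2020) and Kůr et al. (2026) measure completeness on the data distribution. Causal abstraction instead compares a model with an explanation under interventions (Geiger et al., 2021). Sutter et al. (2025) show that this comparison can become uninformative when alignment maps are unrestricted. We know of no earlier result that derives interventional exactness from observational completeness for nonparametric contributions and arbitrary architectures. Theorem 3 also shows what unrestricted encoders cannot achieve with a limited number of concepts.

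**Additive Decoders.** Lachapelle et al. (2023) identify latent blocks from exact reconstruction by an additive decoder. For $r$ blocks of dimension $m$, their condition requires $N\ge rm+rm(m+1)/2$ and a full-dimensional latent support. Brady et al. (2025) and Matthes et al. (2026) weaken the derivative conditions and allow interactions, while retaining factors that vary freely. These conditions are explicit and use few derivatives. Ours is generic, but gives the exact threshold, permits functionally dependent concepts and deep computation, and covers explanations of every size. For a given dictionary of manifolds, arXiv:2612.35140 proves generic uniqueness of the decomposition of a point. In our setting, the rival dictionary is arbitrary.

**Network Identifiability.** Fefferman (1994) identifies generic deep tanh networks among networks with the same activation. The preprints arXiv:2612.09318 and arXiv:2612.38050 prove uniqueness results for shallow KANs. Theorem 4 concerns hidden nodes rather than individual edge functions, and covers every depth and arbitrarily large rivals.

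**Functional Equations.** Eliminating unknown functions by differentiation goes back to Abel (1823), and Lemma 2 is a version of his method with variable coefficients. Taylor coefficients are a classical tool for excluding analytic superpositions in Hilbert's thirteenth problem (Ostrowski, 1920). Vitushkin and Henkin (1967) treat linear superpositions with fixed smooth inner functions. Differentiating along a maximal nonsingular system of equations, as in Appendix A.3, is a device used by Wilkie (1996). We combine these ideas to describe the representations that do exist, with both inner and outer functions unknown.

## 6 Conclusion

In a generic analytic network, a complete additive explanation names each unit or remains exact under interventions on it. This determines the size of the shortest explanation of a linearly wired network and identifies the hidden nodes of deep KANs.

The results do not certify a particular trained network with a fixed activation function. An arbitrarily small perturbation makes analytic units generic, but it may also destroy the exact completeness of a given explanation. Explicit constants in Theorem 5 would be needed to turn a measured error into a numerical guarantee.

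### AI Use Statement

The results, proofs and text of this paper were produced by an AI system.

### Reproducibility Statement

The paper contains no experiments. Sections 2 and 4 list the assumptions, and Appendix A proves every result.

## References

- N. H. Abel (1823). Méthode générale pour trouver des fonctions d'une seule quantité variable lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables. *Œuvres complètes*, vol. I.
- U. Bhalla, T. Fel, et al. (2026). Do sparse autoencoders capture concept manifolds? arXiv:2604.28119.
- J. Brady et al. (2025). Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*.
- L. van den Dries (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
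- A. Geiger, H. Lu, T. Icard, C. Potts (2021). Causal abstractions of neural networks. *NeurIPS*.
- A. N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- V. Kůr, A. Kukučka, T. Brázdil, V. Musil (2026). A unifying framework of concept-based explainable AI with completeness guarantees. arXiv:2609.34750.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.
- Z. Liu et al. (2024). KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.
- S. Matthes, Z. Han, H. Shen (2026). Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*.
- A. Ostrowski (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8.
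- R. Rado (1942). A theorem on independence relations. *Quart. J. Math.* 13.
- D. Sutter, J. Minder, T. Hofmann, T. Pimentel (2025). The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? *NeurIPS*.
- A. G. Vitushkin, G. M. Henkin (1967). Linear superpositions of functions. *Russian Math. Surveys* 22.
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- C.-K. Yeh et al. (2020). On completeness-aware concept-based explanations in deep neural networks. *NeurIPS*.
- arXiv:2612.09318 (2026). Global identifiability of shallow Kolmogorov–Arnold networks.
- arXiv:2612.35140 (2026). Are feature discovery algorithms geometrically biased?
- arXiv:2612.38050 (2026). Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction.

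## A Proofs for Section 4

For a connected open set $U$, let $K$ be the field of fractions of the ring of analytic functions on $U$. A nonzero element of $K$ is defined and nonzero on a dense open set of full measure. Consequently, the rank of a matrix over $K$ equals its rank at almost every point. In particular, $C_j$ names unit $i$ exactly when the rows of $Dt_i$ lie in the $K$-span of the rows of $DC_j$.

Let $\mathcal D$ be the ring of linear differential operators in $x$ with coefficients in $K$. We identify elements of $K$ with multiplication operators.

### A.1 Two Auxiliary Lemmas

**Lemma 1 (Generic solvability can be linearized).** *Let $\Phi(a,z)$ be a smooth vector-valued map on an open subset of a product of Euclidean spaces. Call $a$ exceptional if some $z$ satisfies $\Phi(a,z)=0$ and $\operatorname{rank}D\Phi(a,z)>\operatorname{rank}\partial_z\Phi(a,z)$. The exceptional values form a Lebesgue null set.*

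*Proof.* For each set $J$ of components of $\Phi$, let $M_J$ be the set where $\Phi_J=0$ and $D\Phi_J$ has rank $|J|$. This is a manifold. By Sard's theorem, almost every $a$ is a regular value of all the projections $M_J\ni(a,z)\mapsto a$.

Take such an $a$ and any $z$ with $\Phi(a,z)=0$. Choose $J$ to index a basis of the row space of $D\Phi(a,z)$. Then $(a,z)\in M_J$, and the tangent space there is $\ker D\Phi(a,z)$. Regularity says that every $\dot a$ extends to a vector $(\dot a,\dot z)$ in this kernel. Hence the range of $\partial_a\Phi$ lies in that of $\partial_z\Phi$. ∎

**Lemma 2 (Elimination).** *Let $s\ge1$, let $\omega_1,\dots,\omega_s\in K$, and let $X_1,\dots,X_s$ be nonzero vector fields with coefficients in $K$. There is $P\in\mathcal D$ of order $q\ge1$, whose principal symbol is a product of symbols of the $X_l$, such that*

$$P\circ\omega_l\in\mathcal D X_l\qquad(l=1,\dots,s).$$

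*Proof.* Start with $P_0=X_1$. Suppose that $P_{l-1}$ has order $q'$. Let $Q$ be the image in $\mathcal D/\mathcal DX_l$ of the operators of order at most $q'$. This is a finite-dimensional left vector space over $K$. It is stable under left multiplication by $X_l$, because $X_lR=RX_l+[X_l,R]$ and the commutator has order at most that of $R$.

The classes of $X_l^e\circ P_{l-1}\circ\omega_l$, for $e\ge0$, therefore lie in $Q$ and are linearly dependent. Normalizing a dependence gives an operator

$$L=X_l^e+\sum_{e'<e}\beta_{e'}X_l^{e'},\qquad\beta_{e'}\in K,$$

with $LP_{l-1}\circ\omega_l\in\mathcal DX_l$. Set $P_l=LP_{l-1}$. The earlier memberships persist because the $\mathcal DX_{l'}$ are left ideals. Principal symbols multiply, so $P=P_s$ has the required form. ∎

### A.2 Transfer to First Order

Write $\Theta^\psi(x,y,v)=\Theta(x,y,v,\psi(v))$. Evaluation *along the data* means substituting $y=y(x)$ and $v=C(x)$.

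**Lemma 3 (First-order transfer).** *Fix a template. Almost surely, every solution that names no unit satisfies, along the data,*

$$\operatorname{rank}_K\partial_{(y,v)}\Theta^\psi=\operatorname{rank}_K\partial_v\Theta^\psi .$$

*Proof.* **Step 1: an event that does not depend on the solution.** Fix $x_0\in\mathbb Q^n$ and $q\ge1$. For a tuple $a=(a_i)$ of polynomial maps of degree at most $q$, define germs at $x_0$ recursively by

$$t_i^a=\tau_i(x,y_1^a,\dots,y_{i-1}^a),\qquad y_i^a=a_i\bigl(t_i^a-t_i^a(x_0)\bigr).$$

Let $z=(\widehat C_j,\widehat\psi_j)_j$ be another tuple of polynomial maps of degree at most $q$. Define $\Phi(a,z)$ as the degree-$q$ Taylor polynomial at $x_0$ of

$$\Theta\Bigl(x,\ y^a,\ \widehat C,\ \bigl(\widehat\psi_j(\widehat C_j-\widehat C_j(x_0))\bigr)_j\Bigr).$$

This is a smooth map between finite-dimensional spaces, defined on an open set.

Let $a_i^*$ be the degree-$q$ Taylor polynomial of $u_i$ centered at $t_i(x_0)$. This center depends only on earlier units, so $a_i^*$ has a density conditionally on them. Hence $a^*$ has an absolutely continuous law on the event that the network is defined at $x_0$. By Lemma 1, almost surely $a^*$ is nonexceptional for all the countably many pairs $(x_0,q)$ for which it is defined. Fix such a realization.

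**Step 2: choosing an operator.** Suppose that a solution names no unit and violates the rank identity. Then there is a row vector $\nu$ over $K$ such that, along the data,

$$\nu\,\partial_v\Theta^\psi=0,\qquad \nu\,\partial_y\Theta\ne0 .$$

Let $i$ be the last unit with $\nu\,\partial_{y_i}\Theta\ne0$. Choose a coordinate vector $\mathbf e$ such that $\omega=\nu\,\partial_{y_i}\Theta\,\mathbf e\ne0$.

For each $j$, the constant vectors $\lambda$ for which $\lambda^\top Dt_i$ lies in the $K$-row space of $DC_j$ form a proper real subspace, because $C_j$ does not name $i$. Choose $\lambda$ outside these finitely many subspaces, and put $\sigma=\lambda^\top t_i$. Linear algebra over $K$ gives vector fields $X_j$ with

$$X_jC_j=0,\qquad X_j\sigma\ne0 .$$

Apply Lemma 2 to all entries of the rows $\nu\,\partial_{w_j}\Theta$, pairing each entry of row $j$ with $X_j$. Since $X_j$ annihilates every function of $C_j$, the resulting operator $P$, of order $q$, satisfies

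$$P\bigl(\nu\,\partial_{w_j}\Theta\cdot\phi_j(C_j)\bigr)=0\tag{7}$$

for every locally defined analytic vector function $\phi_j$.

Only finitely many elements of $K$ occur in this construction. We can therefore choose a rational $x_0\in U$ at which all of them are defined and at which $\omega$ and every $X_j\sigma$ are nonzero.

**Step 3: the contradiction.** Take $\Phi$ for this $x_0$ and $q$. Let $z^*$ consist of the Taylor polynomials of $C_j$ at $x_0$ and the centered Taylor polynomials of $\psi_j$ at $C_j(x_0)$. Then $\Phi(a^*,z^*)=0$.

Define $\dot a$ by $\dot a_i(\xi)=\mathbf e\,(\lambda^\top\xi)^q$ and $\dot a_l=0$ for $l\ne i$. Since $a^*$ is nonexceptional, there is $\dot z=(\dot C_j,\dot\psi_j)_j$ with $D\Phi(a^*,z^*)(\dot a,\dot z)=0$.

Write $\equiv$ for equality of Taylor polynomials of degree $q$ at $x_0$. The induced variations satisfy $\dot y_l=0$ for $l<i$ and $\dot y_i\equiv\mathbf e\,(\sigma-\sigma(x_0))^q$. The variation of the argument $w_j$ is

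$$\dot w_j\equiv\dot\psi_j\bigl(C_j-C_j(x_0)\bigr)+D\psi_j(C_j)\bigl(\dot C_j-\dot C_j(x_0)\bigr).$$

Here the derivative of the Taylor polynomial of $\psi_j$ has been replaced by $D\psi_j$. This is valid because the two agree through degree $q-1$ and the factor following them vanishes at $x_0$. Thus $\dot w_j\equiv D\psi_j(C_j)\dot C_j+\phi_j(C_j)$ for an analytic $\phi_j$, and the linearized equation reads

$$\partial_y\Theta\,\dot y+\partial_v\Theta^\psi\,\dot C+\sum_j\partial_{w_j}\Theta\,\phi_j(C_j)\equiv0 .$$

Multiplication by $\nu$ removes the term with $\dot C$ and all terms with $\dot y_l$ for $l>i$. This leaves

$$\omega\,(\sigma-\sigma(x_0))^q+\sum_j\nu\,\partial_{w_j}\Theta\,\phi_j(C_j)\equiv0 .$$

Apply $P$ and evaluate at $x_0$, which uses only derivatives of order at most $q$. The sum vanishes by (7). The first term gives $q!\,\omega(x_0)$ times a product of numbers $X_j\sigma(x_0)$, which is nonzero. This is a contradiction. ∎

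### A.3 Proof of Theorem 1

*Proof.* **Solutions that name no unit.** Let $\mathcal R$ be the ring of functions of $(x,y,v)$ generated by the components of $\Theta^\psi$ and all their partial derivatives in $(y,v)$. By the chain rule, every finite tuple in $\mathcal R$ has the form $\Theta'(x,y,v,\psi'(v))$. Here $\psi_j'$ lists the derivatives of $\psi_j$ up to some order, including order zero, and $\Theta'$ belongs to a countable family of templates determined by $\Theta$ alone. Almost surely, Lemma 3 holds for this entire family.

Let $I\subseteq\mathcal R$ consist of the functions that vanish along the data. It contains the components of $\Theta^\psi$. Every finite tuple in $I$ gives a solution of one of the derived templates, with the same concepts, so Lemma 3 applies to it.

Let $\rho$ be the largest $K$-rank of $\partial_vF$ along the data, over all finite tuples $F$ in $I$. Choose $Z=(Z_1,\dots,Z_\rho)$ in $I$ and a splitting of coordinates $v=(v',v'')$, with $v'\in\mathbb R^\rho$, such that $\Delta=\det\partial_{v'}Z\notin I$. If $\rho=0$, take $\Delta=1$. For each coordinate $\zeta$ of $(y,v'')$ and each $F\in\mathcal R$, define

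$$L_\zeta F=\det\begin{pmatrix}\partial_{v'}Z&\partial_\zeta Z\\ \partial_{v'}F&\partial_\zeta F\end{pmatrix}\in\mathcal R .$$

If $F\in I$, Lemma 3 and the maximality of $\rho$ show that $\partial_{(y,v)}(Z,F)$ has $K$-rank $\rho$ along the data. All its minors of size $\rho+1$ vanish there. Hence

$$L_\zeta I\subseteq I.\tag{8}$$

For almost every $x_0$, we have $\Delta(x_0,y(x_0),C(x_0))\ne0$. Split $C=(C',C'')$ in the same way as $v$. The analytic implicit function theorem solves $Z=0$ near this point as $v'=V(x,y,v'')$, and local uniqueness gives $V(x,y(x),C''(x))=C'(x)$. Take the domain of $V$ to be a product of balls on which $\Delta(x,y,V,v'')\ne0$.

For $F\in\mathcal R$, put $\overline F(x,y,v'')=F(x,y,V(x,y,v''),v'')$. Implicit differentiation and the Schur complement formula give

$$\partial_\zeta\overline F=\overline{L_\zeta F}\,\big/\,\overline\Delta .\tag{9}$$

Fix $x$ near $x_0$. For every $F\in I$, the function $\overline F(x,\cdot)$ vanishes at $(y(x),C''(x))$. If all these functions vanish there to some order, then (8) and (9) show that their first derivatives do too. By induction, they vanish to every order. They are analytic, so they are identically zero.

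In particular, $\overline{\Theta^\psi}=0$. The required extension is

$$\widetilde C(x,\delta)=\bigl(V(x,y(x,\delta),C''(x)),\ C''(x)\bigr).$$

**General solutions.** Fix a set $S$ with complement $T$, and condition on $u_S=(u_i)_{i\in S}$. Substitute the equations of these units into the wiring and the template. This gives a network whose units are those in $T$. They remain generic by independence, and their inputs $t_i(x)$ are unchanged. A solution whose named set is exactly $S$ names no unit of the new network, so the first part applies.

To remove the conditioning, we check that the exceptional events in Step 1 of Lemma 3 are jointly measurable. The maps $\Phi$ and $D\Phi$ depend continuously on $(u_S,a,z)$, with the $C^\infty$ topology on $u_S$. The conditions in Lemma 1 therefore define a countable union of closed sets. Its projection along the $\sigma$-compact space of $z$ is again such a union. Fubini's theorem now applies, and a union over the finitely many sets $S$ completes the proof. ∎

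### A.4 Proof of Theorem 2

*Proof.* (a) Almost every point of $U$ has a connected neighborhood on which $t_i=\chi_i\circ C_{j(i)}$ for all $i\in S$. Countably many such neighborhoods cover almost all of $U$, and the named set on each is still $S$.

Append $\chi_i$ to the unknown function of block $j(i)$, and denote its slot in $w$ by $w_i^\chi$. Represent $b$ by a block of dimension zero with slot $w_0$. The explanation solves the template

$$\Bigl(G(x,y)-g_0\bigl(w_0+\textstyle\sum_{j=1}^kw_j\bigr),\ \ \bigl(\tau_i(x,y_1,\dots,y_{i-1})-w_i^\chi\bigr)_{i\in S}\Bigr).$$

There are countably many choices of $k$, block dimensions, $S$ and $j(\cdot)$. Almost surely, Theorem 1 holds for all of them, which gives (3).

(b) Append $\theta$ to the block of dimension zero, and add the components $v-E(H(x,y);\theta)$ to the template. Theorem 1 then forces $\widetilde C(x,\delta)=E(h(x,\delta);\theta)$, which proves (4).

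If an unnamed unit $i$ belongs to the prediction head, the right side of (4) does not depend on $\delta_i$. Thus $\partial_{\delta_i}f(x,0)$ vanishes on an open subset of $U$, and hence on $U$. Finally, under the global assumptions, both sides of (4) are analytic on the connected set of all $(x,\delta)$ and agree on an open subset. They therefore agree everywhere. ∎

### A.5 Proof of Theorem 3

*Proof.* (a) If $C_j$ names unit $i$, their Jacobians have the same $m$-dimensional row space almost everywhere. Since the row spaces of the units are distinct, $i\mapsto j(i)$ is injective. Moreover, $D\chi_i$ is invertible wherever $Dt_i$ has rank $m$.

Differentiate (3) in a direction $\dot\delta$ admitted in the definition of $\kappa(S)$. The second identity gives $\partial_\delta\widetilde C_{j(i)}\dot\delta=0$ for all $i\in S$. The first then places $\partial_\delta f\,\dot\delta$ in the sum of the ranges of $D\psi_j$ over the remaining $k-|S|$ concepts. Hence $\kappa(S)\le m(k-|S|)$.

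(b) Suppose that an intervention on $T$ has $\dot t_S=0$ to first order. Then $\dot y_S=0$, so $A_{S,T}\dot y_T=0$ and $\dot f=B_T\dot y_T$. Conversely, take any $\dot y_T\in\ker A_{S,T}$, and put $\dot y_S=0$ and $\dot t=A\dot y$. The intervention $\dot\delta_i=\dot y_i-Du_i(t_i)\dot t_i$ is supported on $T$, and it produces these variations because the network is feedforward. Thus $\kappa(S)=\dim B_T(\ker A_{S,T})$, which is the stated difference of ranks.

For the upper bound, fix any $S$. Let $\Pi$ be a projection onto $\ker A_{S,T}$, and put $R=B_T\Pi$. This matrix has rank $\kappa(S)$. Since $B_T-R$ vanishes on $\ker A_{S,T}$, it equals $\Lambda A_{S,T}$ for some $\Lambda$. Therefore

$$f=f^0+B_Sy_S+\Lambda A_{S,T}y_T+Ry_T .$$

For $i\in S$, the block $A_{i,T}y_T$ is zero if $i$ is a source. If $i$ is internal, it equals $t_i-t_i^0-A_{i,S}y_S$, with $t_i^0$ constant. Since $y_l=u_l(t_l)$, the first three terms are a constant plus a sum of functions of single $t_l$, $l\in S$.

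The last term is a linear function of $\kappa(S)$ scalar coordinates. Group them into $\lceil\kappa(S)/m\rceil$ concepts with linear contributions, padding with zeros. Together with the concepts $t_l$, $l\in S$, this gives a complete explanation of size $|S|+\lceil\kappa(S)/m\rceil$. Combining this with (a) proves (5).

(c) Under (6), part (a) excludes every proper named set for an explanation with at most $r$ concepts. The map $j(\cdot)$ is then a bijection, and each $\chi_i$ is a local diffeomorphism.

Conversely, suppose that a proper set $S$ violates (6). Pad the construction in (b) to exactly $r$ concepts. At least one of them, say $C_1$, has a linear contribution $\psi_1$. Replacing $C_1$ by $C_1+C_2$ and $\psi_2$ by $\psi_2-\psi_1$ gives a second complete explanation with $r$ concepts.

Suppose that both name all units. In each, the row spaces of the concepts are then a permutation of the $r$ distinct row spaces of the units. Only the first concept has changed, so $DC_1$ and $DC_1+DC_2$ have the same row space. This space then contains the row space of $DC_2$, contradicting distinctness. ∎

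### A.6 Proof of Theorem 4

*Proof.* (a) Let the rival compute $v_j=\tau_j'(x,w_1,\dots,w_{j-1};\theta)$ and $w_j=\psi_j(v_j)$, with output $G'(x,w;\theta)$. Apply Theorem 1 to the template with components $v_j-\tau_j'$ and $G-G'$, treating $\theta$ as the value of a block of dimension zero. The first equations determine $\widetilde C$ recursively from $x$, so it does not depend on $\delta$. The last equation gives $f(x,\delta)=f(x)$ locally for interventions on unnamed units. Hence no unnamed unit is effective.

(b) Fix an input. By conditioning successively on earlier units, the derivatives of all edge functions at their arguments have a joint density. The node gradients are those of the linear network with these derivatives as weights.

The derivative of an output with respect to a shift on an edge leading to it is a sum over paths of products of weights. This is a nonzero polynomial, so almost surely every unit is effective.

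By induction over layers, the gradients in each input or hidden layer almost surely span a space of dimension at least two. Indeed, each new gradient is a combination of the preceding layer's gradients with coefficients that have a conditional density. It therefore almost surely avoids every line spanned by an earlier gradient, including those in its own layer. This also shows that the gradients of all input and hidden nodes are pairwise nonparallel. By analyticity, these properties hold at almost every input in $\mathbb R^n$.

There are countably many KAN wirings. By (a), every hidden node of $f$ is named by an input or hidden node of the rival. Nonparallelism excludes the input nodes and prevents one rival node from naming two nodes of $f$. ∎

### A.7 Proof of Theorem 5

We use the following facts about the structure $\mathbb R_{\mathrm{an}}$ (van den Dries, 1986). The restriction to a compact box of a function analytic near that box is definable. Definability is preserved by arithmetic, square roots, case distinctions, and suprema over definable sets. A definable function of $s>0$ is, as $s\downarrow0$, either eventually zero or asymptotic to $cs^\alpha$ with $c\ne0$ and $\alpha$ rational.

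*Proof.* Fix $i$. Let $M=\min\{\mu_i,\operatorname{IE}_i\}$ in case (a) and $M=\mu_i$ in case (b). Every expectation involved integrates a jointly analytic function over a compact set, so it is analytic in the parameter. Hence $M$ and $\varepsilon$ are definable, and $\varepsilon$ is continuous.

Each ratio in $\mu_i$ lies in $[0,1]$, is continuous where its denominator is positive, and equals $1$ elsewhere. Thus $M$ is upper semicontinuous. A concept that names the nonconstant $t_i$ is itself nonconstant and has ratio zero. By Theorem 2(b) in case (a) and Theorem 3(a) in case (b), $\varepsilon=0$ therefore implies $M=0$.

Define $\Omega(s)=\sup\{M:\varepsilon\le s\}$, with $\sup\emptyset=0$. Compactness and upper semicontinuity give $\Omega(s)\to0$ as $s\downarrow0$. Since $\Omega$ is definable and bounded, there are $c,\alpha>0$ with $\Omega(s)\le cs^\alpha$ for all $s\ge0$. As $M\le1$ and there are finitely many units, the constants can be chosen to work for every $i$. ∎

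### A.8 Proof of Proposition 1

*Proof.* Append the concept $C_0=1$, and define

$$\beta(v)=\eta(v)-\langle\nabla\eta(v),v\rangle,\qquad\lambda(v)=\sum_{j=1}^k\bigl(\eta(v)-\eta(v-P_jv)\bigr),$$

$$\gamma(v_0,v)=\eta(v)+(v_0-1)\,\beta(v)+(v_0-1)^2\bigl(\lambda(v)-\eta(v)+\beta(v)\bigr).$$

Then $\gamma(1,v)=\eta(v)$, so the fidelity error is zero. Also $\partial_{v_0}\gamma(1,v)=\beta(v)$ and $\gamma(0,v)=\lambda(v)$, so the baseline is $\lambda(0)=0$.

At $(1,v)$, the gradient-times-input attributions sum to $\beta(v)+\langle\nabla\eta(v),v\rangle=\eta(v)$. The occlusion attributions sum to $(\eta(v)-\lambda(v))+\lambda(v)=\eta(v)$. Taking $v=C(x)$ shows that both sums equal $f(x)$. ∎
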